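# THE SDP RELAXATION OF THE CELIS-DENNIS-TAPIA SUBPROBLEM CAN REQUIRE ARBITRARILY LARGE SEMIDEFINITE BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Lu, Tian and Tang showed that the standard semidefinite programming (SDP) relaxation of a quadratic program with ball constraints can be rewritten as a second-order cone program (SOCP), that is, with semidefinite blocks of order two. This paper asks what block order is needed once a single ellipsoid is allowed. We construct instances in $n$ variables, with one ball and one ellipsoid, for which every exact representation of the projected epigraph of the relaxation contains a block of order at least $\lfloor n^{1/4}/74\rfloor$. This holds for any finite number of blocks and auxiliary variables. Such instances are exceptional, since blocks of order three suffice for almost all Hessians. For any quadratic program whose Hessians have a positive definite nonnegative combination, we also give an exact formula for the least block order of a representation that serves all linear and constant terms at once.

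## 1. Introduction

We study the quadratically constrained quadratic program

$$
\min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{QCQP}
$$

where $x\in\mathbb R^n$, $f_i(x)=x^TQ_ix+q_i^Tx+b_i$, and the matrices $Q_i$, which we call the Hessians, are real and symmetric. Throughout, we assume that the cone

$$
\Gamma=\Big\{A=\sum_{i=0}^m\gamma_iQ_i:\ \gamma\ge0,\ A\succeq0\Big\}
$$

contains a positive definite matrix. The standard SDP relaxation replaces $x^TQ_ix$ by $Q_i\bullet X$ and requires $X\succeq xx^T$, which is a semidefinite block of order $n+1$.

In several cases this large block is known to be avoidable. When $m=1$, SOCP reformulations were given by Ben-Tal et al. [2] for simultaneously diagonalizable Hessians, and by Jiang et al. [9] without that assumption. When all constraints are balls, complements of balls or half-spaces, (QCQP) is the generalized trust-region subproblem of Zhou et al. [19]. They proved that $n$ constraints $y_j^2\le t_j$, written in an eigenbasis of $Q_0$, reproduce the SDP relaxation. The same equivalence holds for all simultaneously diagonalizable Hessians [10, 18]. More generally, Wang and Kılınç-Karzan [18] showed that the relaxation has a SOCP representation when the set of convex Lagrange multipliers is polyhedral. Wang and Jiang [17] enlarged the reach of simultaneous diagonalization by adding variables.

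The first natural case outside these classes has $m=2$ and $Q_1,Q_2\succ0$. This is the Celis-Dennis-Tapia (CDT) problem [5]. After a linear change of variables, its constraints are one ball and one ellipsoid. One may hope that the construction of [19] survives the passage from two balls to this case, perhaps with somewhat larger blocks. We show that no fixed block order is enough.

Lower bounds on block order began with Fawzi [6], who proved that the cone of $3\times3$ positive semidefinite matrices has no SOCP representation. Averkov [1] and Saunderson [12] extended his Ramsey-type argument to larger blocks. In their applications to semidefinite and sum-of-squares cones, the number of independent nonlinear functions grows with the bound. In the opposite direction, Scheiderer proved that all closed convex semialgebraic sets in the plane [14], and all smooth hyperbolicity cones [15], are SOCP representable. To our knowledge, no unbounded lower bound was known for SDP relaxations with a fixed number of constraints.

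### 1.1. Measuring the block order of a relaxation

A single optimal value is trivial to represent, so the question has to concern a set. The projected epigraph of the relaxation is

$$
\mathcal E=\left\{(x,\tau):\ \exists X\succeq xx^T,\ \begin{array}{l}Q_0\bullet X+q_0^Tx+b_0\le\tau,\\ Q_i\bullet X+q_i^Tx+b_i\le0,\ i=1,\dots,m\end{array}\right\}.
$$

The proof of [19, Theorem 2.1] preserves $x$ and the objective value, so it represents this set. A representation of $\mathcal E$ continues to give the SDP bound after a branch-and-bound method adds linear constraints on $x$.

The construction in [19] also depends only on the Hessians. In other words, it represents

$$
\mathcal S=\{(x,z):\ \exists X\succeq xx^T,\ Q_i\bullet X\le z_i,\ i=0,\dots,m\}.
$$

For every choice of the $q_i$ and $b_i$, the set $\mathcal E$ is an affine preimage of $\mathcal S$.

**Definition 1.1** ([1, 14]). The semidefinite extension degree $\operatorname{sxdeg}(C)$ of a convex set $C$ is the least $d\ge1$ such that $C$ is an affine image of a set defined by finitely many linear matrix inequalities of order at most $d$.

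A set is SOCP representable exactly when its degree is at most two [14, Example 1.5]. We always have $\operatorname{sxdeg}(\mathcal E)\le\operatorname{sxdeg}(\mathcal S)\le n+1$.

### 1.2. Contributions and organization

Our results are the following. First, $\operatorname{sxdeg}(\mathcal S)$ equals one plus a coordinate-free factor width of $\Gamma$. In particular, polyhedrality of $\Gamma$ is necessary as well as sufficient for a SOCP representation of $\mathcal S$. Second, $\operatorname{sxdeg}(\mathcal S)=3$ for almost all nonconvex CDT problems with $n\ge2$ (see Section 2 for these two results). Third, and this is the main result, some CDT instances have $\operatorname{sxdeg}(\mathcal E)\ge\lfloor n^{1/4}/74\rfloor$ (see Section 3). The longer proofs are collected in the Appendix.

**Notation.** We write $A\bullet B=\operatorname{tr}(AB)$ for real symmetric matrices. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, ${}^*$ is the conjugate transpose, and $\mathbf i$ is the imaginary unit. In estimates $O(\theta^k)$, the real parameter $\theta$ tends to $0$ and the constants may depend on all other data. Standard facts on semialgebraic sets are taken from [3].

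## 2. A factor width based formula for the block order

A matrix has factor width at most $d$ if its quadratic form is a sum of squares of linear forms in at most $d$ coordinates each [4]. We replace the coordinate subspaces by an arbitrary finite family.

**Definition 2.1.** Let $G$ be a set of positive semidefinite quadratic forms on a finite-dimensional real space. Its width $\operatorname{wd}(G)$ is the least $d$ for which there are finitely many spaces $W_1,\dots,W_L$ of linear forms, each of dimension at most $d$, such that every member of $G$ is a sum of squares of forms from $W_1\cup\dots\cup W_L$.

After diagonalizing within each $W_l$, at most $dL$ squares are needed.

The next lemma extracts such spaces from any representation. It combines the factorization of slack functions [8] with differentiation at a generic point. Scheiderer [13] and Fawzi [7] used the latter device to exclude semidefinite representations altogether.

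**Lemma 2.2.** *Let $\operatorname{sxdeg}(C)\le d$. Let $\Psi:\Omega\to C$ be a semialgebraic $C^2$ map on a nonempty open semialgebraic set. Then there is a point $a\in\Omega$ such that*

$$
\{\nabla^2(\ell\circ\Psi)(a):\ \ell\text{ affine},\ \ell\ge0\text{ on }C,\ \ell(\Psi(a))=0\}
$$

*has width at most $d-1$.*

For the set $\mathcal S$, this obstruction is exact.

**Theorem 2.3.** *If $\Gamma$ contains a positive definite matrix, then $\operatorname{sxdeg}(\mathcal S)=1+\operatorname{wd}(\Gamma)$. If the columns of $U_l$ form a basis of the space $W_l$ in Definition 2.1, then $(x,z)\in\mathcal S$ if and only if some symmetric $X$ satisfies*

$$
Q_i\bullet X\le z_i,\quad i=0,\dots,m,\qquad
\begin{pmatrix}1&x^TU_l\\U_l^Tx&U_l^TXU_l\end{pmatrix}\succeq0,\quad l=1,\dots,L. \tag{1}
$$

When the $U_l$ are the individual eigenvectors of $Q_0$, the blocks in (1) are the constraints $y_j^2\le t_j$ of [19]. Thus their construction, taken with overlapping subspaces, always attains the least possible block order.

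**Corollary 2.4.** *Under the same assumption, $\mathcal S$ is SOCP representable if and only if $\Gamma$ is polyhedral.*

*Proof.* If $\Gamma$ is polyhedral, decomposing its finitely many generators into rank-one matrices gives width one. Conversely, width one means that $\Gamma$ lies in a cone $P$ generated by finitely many matrices $ww^T$. Then $\Gamma=P\cap\operatorname{cone}\{Q_0,\dots,Q_m\}$, which is polyhedral. $\square$

For a typical CDT problem, the ellipsoid raises the block order by exactly one.

**Theorem 2.5.** *Let $n\ge2$, $m=2$ and $Q_1,Q_2\succ0$, and let $Q_0$ have a negative eigenvalue. Outside a set of Hessians of measure zero, $\operatorname{sxdeg}(\mathcal S)=3$.*

The upper bound uses diagonal dominance, as in [4]; a related device appears in [15, Lemma 3.12].

A lower bound for $\mathcal S$ does not automatically hold for an individual instance. To obtain one, we apply Lemma 2.2 where both constraints are active.

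**Lemma 2.6.** *Let $m=2$ and $n\ge3$. Suppose that $f_1(\bar x)=f_2(\bar x)=0$ and that $\nabla f_1(\bar x),\nabla f_2(\bar x)$ are linearly independent. Then every neighborhood of $\bar x$ contains a point $a$ such that the restrictions of the forms in $\Gamma$ to*

$$T=\{\nabla f_1(a),\nabla f_2(a)\}^\perp$$

*make up a set of width at most $\operatorname{sxdeg}(\mathcal E)-1$.*

**Example 1.** For $u,v\in\mathbb R^3$, consider

$$
\min\ 2u^Tv\quad\text{s.t.}\quad\|u\|^2+\|v\|^2\le2,\quad\|u\|^2+3\|v\|^2\le4.
$$

The Hessians split along the three pairs $(u_j,v_j)$, so $\operatorname{sxdeg}(\mathcal E)\le3$.

Suppose that the degree were at most two. Lemma 2.6, applied where $\|u\|=\|v\|=1$, places the restrictions of $\Gamma$ to $T$ in a polyhedral cone of positive semidefinite forms. Every eigenvalue of $\sum_i\gamma_iQ_i$ has multiplicity at least three, so this matrix is positive semidefinite whenever its restriction to $T$ is. Hence $\{\gamma\ge0:\sum_i\gamma_iQ_i\succeq0\}$ would be polyhedral. But this set equals

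$$\{\gamma\ge0:\gamma_0^2\le(\gamma_1+\gamma_2)(\gamma_1+3\gamma_2)\},$$

which is not polyhedral. Therefore $\operatorname{sxdeg}(\mathcal E)=3$.

## 3. A CDT instance that requires large blocks

On the exceptional set of Theorem 2.5, the block order can be arbitrarily large.

**Theorem 3.1.** *For every $n$ there is a strictly feasible CDT instance in $n$ variables with*

$$\operatorname{sxdeg}(\mathcal E)\ge\lfloor n^{1/4}/74\rfloor .$$

We build a curve $A(\theta)$ of positive definite matrices inside a space of dimension at most three. On a moving subspace, $A(\theta)$ is very close to a form of rank one. Any sum-of-squares decomposition must then contain one square that reproduces this form, and we arrange that no small fixed space of linear forms can supply it.

It is convenient to work with Hermitian matrices. Fix an integer $r\ge2$ and put

$$
c=16r,\qquad\delta=3040r^2,\qquad D=\delta^2/5. \tag{2}
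$$

The construction has three steps.

**1. A sparse form with a hidden rank-one part.** For $1\le j,k\le c$, choose real polynomials $\rho_{jk}(\theta)=\rho_{kj}(\theta)$ of degree $D-1$ with zero constant term. Their other coefficients, taken over all $j\le k$, are chosen algebraically independent over $\mathbb Q$. Define

$$
t_j=e^{\mathbf i\rho_{jj}},\qquad g_{jk}=e^{\mathbf i(\rho_{jj}+\rho_{jk})}\quad(j\ne k),
$$

and let $t=(t_1,\dots,t_c)$ be a row vector. Let $\mathbb F_j$ be the field generated by the coefficients of the $c-1$ polynomials $\rho_{jj}+\rho_{jk}$, $k\ne j$.

For $\zeta=(\zeta_{jk})\in\mathbb C^{c^2}$, set

$$
H_\theta(\zeta)=\sum_{j\ne k}|\zeta_{jk}-g_{jk}\zeta_{jj}|^2+\theta^{2D}\sum_{j,k}\bar\zeta_{jk}\zeta_{kj}+3\theta^{4D}\sum_{j,k}|\zeta_{jk}|^2. \tag{3}
$$

The first sum vanishes exactly on the vectors

$$
\zeta_{jj}=\xi_j,\qquad\zeta_{jk}=g_{jk}\xi_j\quad(j\neq k),\qquad\xi\in\mathbb C^c. \tag{4}
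$$

Since $\bar g_{jk}g_{kj}=\bar t_jt_k$, the second sum equals $|t\xi|^2$ on these vectors. The pattern of connected rows that touch in pairs is modeled on the brambles used to bound treewidth [16].

We now write

$$
H_\theta(\zeta)=\sum_e h_e(\theta)\,|L_e(\zeta)|^2 \tag{5}
$$

with real analytic $h_e$ and constant linear forms $L_e$ over $\mathbb Z[\mathbf i]$. For the first sum in (3), use the following identity, valid when $|g|=1$:

$$
|b-ga|^2=(1+\operatorname{Re}g+\operatorname{Im}g)(|a|^2+|b|^2)-\operatorname{Re}g\,|a+b|^2-\operatorname{Im}g\,|\mathbf ia+b|^2.
$$

The rest of (3) is a combination of the squares $|\zeta_{jk}|^2$ and $|\zeta_{jk}+\zeta_{kj}|^2$, $j<k$ in the latter, with coefficients in $\mathbb Z[\theta]$. At most $6c$ terms of (5) involve the variables of row $j$. For each of these, the Taylor coefficients of $h_e$ lie in $\mathbb F_j$.

**2. Generating all coefficients from three functions.** The form (5) uses many functions of $\theta$, while a CDT problem offers only three Hessians. The next lemma reproduces $\delta^2$ Taylor coefficients with only $O(\delta)$ auxiliary variables. This square-root saving is essential to the proof, and is in the spirit of Paterson and Stockmeyer [11].

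**Lemma 3.2.** *For each integer $\delta\ge1$ there is a real analytic function $\varphi$ near $0$, with $\varphi(0)=0$ and algebraic Taylor coefficients, that has the following property. Let $h$ be real analytic, with its first $\delta^2$ Taylor coefficients sufficiently small. Then there are real symmetric matrices $P_0,P_1,P_2$ of order $2\delta+2$, with entries algebraic over the field generated by those coefficients, such that*

$$
P(\theta)=P_0+\theta P_1+\varphi(\theta)P_2=\begin{pmatrix}\alpha&\beta^T\\\beta&\Delta\end{pmatrix}
$$

*satisfies $\Delta(0)\succ0$ and $\alpha-\beta^T\Delta^{-1}\beta=h+O(\theta^{\delta^2})$. Here $\alpha$ is a scalar.*

**3. Assembling the pencil.** Choose a rational $\eta>0$ so small that Lemma 3.2 applies to every $\eta h_e$. Let $P_e(\theta)$, with blocks $\alpha_e,\beta_e,\Delta_e$, be the resulting matrices. Introduce variables $y_e\in\mathbb C^{2\delta+1}$, collect all variables in $x=(\zeta,y)\in\mathbb C^N$, and define

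$$
x^*A(\theta)x=\sum_e\begin{pmatrix}L_e(\zeta)\\y_e\end{pmatrix}^*P_e(\theta)\begin{pmatrix}L_e(\zeta)\\y_e\end{pmatrix}.
$$

Then $A(\theta)=A_0+\theta A_1+\varphi(\theta)A_2$ with constant Hermitian matrices $A_i$ and $A_0\ne0$. Moreover,

$$N\le c^2+6c^2(2\delta+1)\le19c^2\delta.$$

Let $Z(\theta)\in\mathbb C^{N\times c}$ be the analytic matrix that sends $\xi$ to $(\zeta,y)$, where $\zeta$ is given by (4) and $y_e=-\Delta_e^{-1}\beta_eL_e(\zeta)$.

**Lemma 3.3.** *The construction has the following properties.*

*(a) $A(\theta)\succ0$ for all sufficiently small $\theta>0$.*

*(b) $Z^*AZ=\eta\theta^{2D}\,t^*t+O(\theta^{4D})$.*

*(c) Column $j$ of $Z$ has at most $19c\delta$ entries that are not identically zero, and their Taylor coefficients are algebraic over $\mathbb F_j$.*

By (c), column $j$ carries the sums $\rho_{jj}+\rho_{jk}$ but not $\rho_{jj}$ itself. The last lemma shows that $r$ additional functions cannot supply the missing information to all columns at once.

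**Lemma 3.4.** *There is no constant matrix $V\in\mathbb C^{r\times N}$ and no row vector $p(\theta)$ of $r$ complex Laurent series, with poles of order at most $D$, such that*

$$
p(\theta)VZ(\theta)=t(\theta)+O(\theta^D).
$$

In the Appendix we choose a CDT instance whose cone $\Gamma$ contains the curve $A(\theta)$. We then show that a representation of $\mathcal E$ with blocks of order less than $r$ would produce such a pair $V,p$.

## 4. Conclusion

The SDP relaxation of a problem with any number of balls can be written with blocks of order two. With one ball and one ellipsoid, order three suffices for almost all Hessians, but the worst case requires order $\Omega(n^{1/4})$. Hence no extension of simultaneous diagonalization, even with arbitrarily many extra variables, can reproduce $\mathcal E$ for all CDT instances with blocks of bounded order.

The lower bound concerns exact representations. It does not restrict approximate ones, or the time needed to compute the SDP bound. Our instances are highly degenerate, and we have not optimized the constant. The true worst-case order, between $n^{1/4}$ and $n$, remains open. We also do not know whether $\mathcal E$ has degree two or three for an individual generic instance.

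## Appendix

**Proof of Lemma 2.2:**

Write $C=\pi(F)$, where $\pi$ is affine, $F=\{u:M_l(u)\succeq0\text{ for all }l\}$, and each $M_l$ has order at most $d$. Restrict the ambient space to the affine hull of $F$, and take an interior point $u_0$.

If $M_l(u_0)v=0$, then the affine function $v^TM_l(u)v$ is nonnegative on $F$ and vanishes at $u_0$. It therefore vanishes on $F$, and so $M_l(u)v=0$ identically. After compressing each $M_l$ to the range of $M_l(u_0)$, we may thus assume strict feasibility. By SDP duality, every affine $\ell\ge0$ on $C$ then satisfies

$$
\ell(\pi u)=\kappa+\sum_lN_l\bullet M_l(u),\qquad\kappa\ge0,\quad N_l\succeq0. \tag{6}
$$

Choose a semialgebraic map $u:\Omega\to F$ with $\pi\circ u=\Psi$. There is an open ball in $\Omega$ on which $u$ is $C^2$, each $M_l(u(y))$ has constant rank $r_l$, and a fixed principal submatrix of order $r_l$ is nonsingular. Multiplying the corresponding columns by the inverse square root of that submatrix gives

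$$
M_l(u(y))=\sum_{j=1}^{r_l}s_{lj}(y)s_{lj}(y)^T
$$

with $C^2$ vectors $s_{lj}$. Let $a$ be the center of the ball, let $J_{lj}$ be the Jacobian of $s_{lj}$ at $a$, and let $K_l=\ker M_l(u(a))$. These objects do not depend on $\ell$.

Suppose that $\ell(\Psi(a))=0$. Then in (6) we have $\kappa=0$, and each $N_l$ is a sum of matrices $\nu\nu^T$ with $\nu\in K_l$. Near $a$, the function $\ell\circ\Psi$ is therefore a sum of squares of functions $\nu^Ts_{lj}(y)$ that vanish at $a$. Its Hessian at $a$ is the sum of the matrices $2(J_{lj}^T\nu)(J_{lj}^T\nu)^T$.

The spaces $J_{lj}^TK_l$ occur only when $r_l\ge1$, so their dimensions are at most $d-r_l\le d-1$. $\square$

**Proof of Theorem 2.3:**

Put $z(x)=(x^TQ_ix)_{i=0}^m$, and apply Lemma 2.2 to $\Psi(x)=(x,z(x))$ to obtain a point $a$. For $A=\sum_i\gamma_iQ_i\in\Gamma$ with $\gamma\ge0$, the affine function

$$
\ell(x,z)=\gamma^Tz-2a^TAx+a^TAa
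$$

is nonnegative on $\mathcal S$, and $\ell(\Psi(x))=(x-a)^TA(x-a)$. Hence $\operatorname{wd}(\Gamma)\le\operatorname{sxdeg}(\mathcal S)-1$.

For the reverse inequality it suffices to prove (1). Every point of $\mathcal S$ clearly satisfies (1). Define

$$
K=\{(Q_i\bullet Y)_{i=0}^m:Y\succeq0\}+\mathbb R_+^{m+1},
$$

so that $(x,z)\in\mathcal S$ if and only if $z-z(x)\in K$. The cone $K$ is closed, because a positive definite member of $\Gamma$ bounds the matrices $Y$ along any convergent sequence in $K$. Its dual cone is $\{\gamma\ge0:\sum_i\gamma_iQ_i\succeq0\}$.

Let $(x,z,X)$ satisfy (1) and put $Y=X-xx^T$. Then $U_l^TYU_l\succeq0$ for all $l$, so $A\bullet Y\ge0$ for all $A\in\Gamma$. For every $\gamma$ in the dual cone,

$$\gamma^T(z-z(x))\ge\Big(\sum_i\gamma_iQ_i\Big)\bullet Y\ge0.$$

Thus $z-z(x)\in K$. $\square$

**Proof of Theorem 2.5:**

Symmetric matrices of corank at least two have codimension three, and the lines in $\mathbb R^3$ form a two-dimensional family. Hence, for almost all triples, $\sum_i\gamma_iQ_i$ has corank at most one for every $\gamma\ne0$. By compactness, the second smallest eigenvalue is then at least some $g>0$ on $\Gamma_1=\{A\in\Gamma:\|A\|=1\}$. Choose a finite $g/\sqrt n$-net of $\Gamma_1$.

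Let $A'$ be a point of the net, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Use the coordinates $\xi=v_1^Tx$ and $y_j=\sqrt{\lambda_j}\,v_j^Tx$ for $j\ge2$.

If $A\in\Gamma_1$ and $\|A-A'\|\le g/\sqrt n$, then the $y$-block $B$ of $A$ satisfies $\|B-I\|\le1/\sqrt n$. Each row of $B-I$ has $\ell_1$-norm less than one, so $B$ is strictly diagonally dominant with positive diagonal. Thus $B$ is positive definite and is a nonnegative combination of matrices $ee^T$ with $e\in\{e_j,\ e_j\pm e_k\}$. Completing the square gives

$$
x^TAx=\sigma\xi^2+(y+\xi h)^TB(y+\xi h)
$$

for some $\sigma\ge0$ and some vector $h$. This is a sum of squares of forms from the planes $\operatorname{span}\{\xi,e^Ty\}$, which depend only on $A'$. Hence $\operatorname{wd}(\Gamma)\le2$.

It remains to show that $\Gamma$ is almost never polyhedral. If it is, then so is

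$$
G=\{(\gamma_1,\gamma_2)\ge0:Q_0+\gamma_1Q_1+\gamma_2Q_2\succeq0\}.
$$

Every ray from the origin into the open quadrant crosses the boundary of $G$. So this boundary contains a segment inside the open quadrant. The matrix at the midpoint of the segment is singular, and a null vector $v$ of it is a null vector at both endpoints. Hence $\gamma\mapsto\sum_i\gamma_iQ_iv$ has rank one, and $v$ is a common eigenvector of $Q_1^{-1}Q_2$ and $Q_1^{-1}Q_0$.

For almost all triples, $Q_1^{-1}Q_2$ has simple eigenvalues and none of its $n$ eigenlines is invariant under $Q_1^{-1}Q_0$. Theorem 2.3 and Corollary 2.4 complete the proof. $\square$

**Proof of Lemma 2.6:**

Inside the given neighborhood, write a piece of $\{f_1=f_2=0\}$ as a smooth semialgebraic graph $\psi:\Omega\to\mathbb R^n$ over an open box in $\mathbb R^{n-2}$, on which the two gradients remain independent. Apply Lemma 2.2 to $\Psi=(\psi,f_0\circ\psi):\Omega\to\mathcal E$. Let $y_0$ be the resulting point, and put $a=\psi(y_0)$.

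For $A=\sum_i\gamma_iQ_i\in\Gamma$ with $\gamma\ge0$, define

$$
\ell(x,\tau)=\gamma_0\tau-\sum_{i=0}^2\gamma_if_i(x)+(x-a)^TA(x-a).
$$

This function is affine. It is nonnegative on $\mathcal E$, because $A\bullet X\ge x^TAx$ gives $\gamma_0\tau\ge\sum_i\gamma_if_i(x)$ there. Also $\ell\circ\Psi=(\psi-a)^TA(\psi-a)$. The Hessian of this function at $y_0$ is $2J^TAJ$, where the Jacobian $J$ of $\psi$ maps $\mathbb R^{n-2}$ isomorphically onto $T$. $\square$

**Proof of Lemma 3.2:**

Let

$$
R_1(u)=\sum_{j=1}^{\delta}\frac1{j+u},\qquad R_2(v)=\sum_{k=1}^{\delta+1}\frac1{k+v},\qquad\kappa=R_1(0)+R_2(0).
$$

Since $R_2'(0)\ne0$, the equation $R_1(u)+R_2(v)=\kappa$ defines a nonconstant analytic function $v(u)$ with $v(0)=0$.

Put $\omega=R_1(u)=\kappa-R_2(v)$. The fields $\mathbb R(u)$ and $\mathbb R(v)$ have the coprime degrees $\delta$ and $\delta+1$ over $\mathbb R(\omega)$. Therefore $v$ has degree $\delta+1$ over $\mathbb R(u)$. Clearing denominators shows that the functions $1/(k+v)$ are linearly independent over $\mathbb R(u)$. Consequently the $\delta^2$ functions

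$$
\frac1{(j+u)(k+v(u))},\qquad1\le j,k\le\delta, \tag{7}
$$

are linearly independent over $\mathbb R$.

These functions are analytic, so their Wronskian is not identically zero. Choose a rational $u_0$ near $0$ at which it is nonzero and at which $u_0,v(u_0)>-1$. Write $u=u_0+\theta$ and $v=v(u_0)+\varphi(\theta)$. The number $v(u_0)$ is algebraic. By implicit differentiation, so are the Taylor coefficients of $\varphi$.

Let $\Delta^\circ$ be the diagonal matrix with entries $j+u$ for $j\le\delta$ and $k+v$ for $k\le\delta+1$. With $\mathbf 1$ the all-ones vector, the matrix

$$
P^\circ(\theta)=\begin{pmatrix}\kappa&\mathbf 1^T\\\mathbf 1&\Delta^\circ\end{pmatrix}
$$

is affine in $(\theta,\varphi)$, and its Schur complement is identically zero.

For a small constant symmetric matrix $E$, let $\Theta(E)\in\mathbb R^{\delta^2}$ list the first $\delta^2$ Taylor coefficients of the Schur complement of $P^\circ(\theta)+E$. Then $\Theta$ is a rational map with real algebraic coefficients, and $\Theta(0)=0$. Its differential at $0$ sends $E$ to the first $\delta^2$ coefficients of

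$$z^TEz,\qquad z=\begin{pmatrix}1\\-(\Delta^\circ)^{-1}\mathbf 1\end{pmatrix}.$$

The functions (7) are products of entries of $z$. By the choice of $u_0$, the differential is therefore surjective.

Hence every sufficiently small vector is of the form $\Theta(E)$, with the lower block of $P^\circ(0)+E$ positive definite. These conditions on $E$ are semialgebraic. They are defined over the real closed field of real numbers algebraic over the prescribed coefficients. By the Tarski transfer principle [3], they have a solution $E$ in that field. Take $P=P^\circ+E$. $\square$

**Proof of Lemma 3.3:**

Let $\varepsilon=\theta^{2D}$, and let $s$ be the distance from $\zeta$ to the subspace (4). The first sum in (3) is at least $s^2$, since it is the squared distance from $\zeta$ to the point (4) with $\xi_j=\zeta_{jj}$. The form $\sum_{j,k}\bar\zeta_{jk}\zeta_{kj}$ has norm one and is nonnegative on (4), so it is at least $-3s\|\zeta\|$. Therefore

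$$
H_\theta(\zeta)\ge s^2-3\varepsilon s\|\zeta\|+3\varepsilon^2\|\zeta\|^2\ge\tfrac34\theta^{4D}\|\zeta\|^2. \tag{8}
$$

Put $\tilde y_e=y_e+\Delta_e^{-1}\beta_eL_e(\zeta)$. Completing squares and using $\delta^2=5D$ gives

$$
x^*A(\theta)x=\eta H_\theta(\zeta)+O(\theta^{5D})\|\zeta\|^2+\sum_e\tilde y_e^*\Delta_e\tilde y_e. \tag{9}
$$

Part (a) follows from (8) and (9). For $x=Z\xi$ we have $\tilde y_e=0$ and $H_\theta(\zeta)=\theta^{2D}|t\xi|^2+3c\,\theta^{4D}\|\xi\|^2$, which gives (b).

Column $j$ of $Z$ is supported on row $j$ of $\zeta$ and on those $y_e$ for which $L_e$ involves row $j$. These are at most $c+6c(2\delta+1)\le19c\delta$ entries. The Taylor coefficients of the $g_{jk}$, and of the relevant matrices $P_e(\theta)$, are algebraic over $\mathbb F_j$. Since each $\Delta_e(0)$ is invertible, (c) follows. $\square$

**Proof of Lemma 3.4:**

Suppose that $V$ and $p$ exist. Let $\Phi$ be the set of coefficients of $p$ of orders $-D,\dots,D-1$, so that $|\Phi|\le2rD$. Let $\mathcal X$ be the algebraically independent set of coefficients of all the $\rho_{jk}$. Let $\mathcal X_j\subset\mathcal X$ consist of the $c(D-1)$ coefficients of $\rho_{j1},\dots,\rho_{jc}$.

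Choose a maximal subset $\mathcal X'\subset\mathcal X$ that is algebraically independent over $\mathbb Q(\Phi)$. Additivity of transcendence degree gives $|\mathcal X\setminus\mathcal X'|\le2rD$. Every element of $\mathcal X$ belongs to at most two of the sets $\mathcal X_j$. Hence some $j$ satisfies $|\mathcal X_j\setminus\mathcal X'|\le4rD/c$, and for this $j$,

$$
\operatorname{trdeg}\big(\mathbb Q(\Phi,\mathcal X_j)/\mathbb Q(\Phi)\big)\ge c(D-1)-\frac{4rD}{c}. \tag{10}
$$

Let $\mathbb K$ be generated over $\mathbb Q(\Phi)$ by two sets of numbers: the $(c-1)(D-1)$ generators of $\mathbb F_j$, and the entries of $V$ that multiply nonzero entries of column $j$ of $Z$. By Lemma 3.3(c), the second set has at most $19rc\delta$ elements.

Comparing coefficients in column $j$ of the assumed identity shows that the Taylor coefficients of $t_j$ of orders less than $D$ are algebraic over $\mathbb K$. Since $t_j(0)=1$, the same holds for $\rho_{jj}=-\mathbf i\log t_j$. It then holds for every $\rho_{jk}$, because $\rho_{jj}+\rho_{jk}$ has coefficients in $\mathbb F_j$. Thus the left side of (10) is at most $(c-1)(D-1)+19rc\delta$. By (2), we obtain

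$$
D-1\le19rc\delta+\frac{4rD}c=\frac D2+\frac D4,
$$

which is false because $D>4$. $\square$

**Proof of Theorem 3.1:**

Let $r=\lfloor n^{1/4}/74\rfloor$. The claim is trivial if $r\le1$, so assume $r\ge2$. Then

$$2N\le38c^2\delta=29573120\,r^4<(74r)^4\le n.$$

It suffices to construct an instance on $\mathbb C^N\cong\mathbb R^{2N}$. Indeed, we may append further variables and add their squared norm to each $f_i$. The slice of the new epigraph on which these variables vanish is the old epigraph.

*The instance.* Let $\mathcal L$ be the real span of $A_0,A_1,A_2$. By Lemma 3.3(a), its positive definite members form a nonempty open subset. Since $A_0\ne0$, we can choose positive definite $Q_1,Q_2\in\mathcal L$ such that $A_0,Q_1,Q_2$ span $\mathcal L$. Put $Q_0=A_0-Q_1-Q_2$ and

$$
f_0(x)=x^*Q_0x,\qquad f_1(x)=x^*Q_1x+\operatorname{Re}\zeta_{11},\qquad f_2(x)=x^*Q_2x+\operatorname{Re}\zeta_{22}.
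$$

Both constraints are active at $0$ with independent gradients, so the instance is strictly feasible. The matrices $Q_0,Q_1,Q_2$ span $\mathcal L$, and $A(\theta)\to Q_0+Q_1+Q_2$. Hence $A(\theta)$ is a combination of them with coefficients tending to one. In particular, $A(\theta)\in\Gamma$ for small $\theta>0$.

The differential of $f_i$ at a point $a$, for $i=1,2$, is the real part of the complex linear form $x\mapsto2a^*Q_ix+\zeta_{ii}$. Let $\Lambda\in\mathbb C^{2\times N}$ have these two forms as rows. At $a=0$, the matrix

$$
\begin{pmatrix}\Lambda Z(0)\\t(0)\end{pmatrix} \tag{11}
$$

has rows $e_1^T$, $e_2^T$ and $(1,\dots,1)$. So it has rank three for all $a$ in a neighborhood of $0$.

Suppose that $\operatorname{sxdeg}(\mathcal E)\le r-1$. Fix a point $a$ in this neighborhood as in Lemma 2.6, together with its $T$ and $\Lambda$.

*A complex decomposition.* By Lemma 2.6, the restriction of $x^*A(\theta)x$ to $T$ is a sum of a bounded number of squares of real linear forms. These forms come from finitely many fixed spaces of dimension at most $r-2$. Extend bases of these spaces to $\mathbb R^{2N}$, and write each form as $\operatorname{Re}(wx)$ with a complex row vector $w$.

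If $\Lambda x=0$, then both $x$ and $\mathbf ix$ lie in $T$. Adding the two resulting identities gives

$$
2x^*A(\theta)x=\sum_k|w_k(\theta)x|^2\qquad\text{for all }x\in\ker\Lambda. \tag{12}
$$

Each $w_k(\theta)$ lies in one of finitely many fixed complex spaces of dimension at most $r-2$. Composing all rows with the orthogonal projector onto $\ker\Lambda$ preserves this property and (12). After doing so, (12) gives $\|w_k(\theta)\|=O(1)$.

*One square reproduces $t$.* Since (11) has rank three, for small $\theta$ there are bounded $R(\theta)\in\mathbb C^{c\times2}$ and $\xi^\circ(\theta)\in\mathbb C^c$ with

$$
\begin{pmatrix}\Lambda Z\\t\end{pmatrix}\begin{pmatrix}R&\xi^\circ\end{pmatrix}=I_3.
$$

The matrix $\Pi=I-R\Lambda Z-\xi^\circ t$ is bounded and satisfies $\Lambda Z\Pi=0$ and $t\Pi=0$. Apply (12) and Lemma 3.3(b) to $Z\xi^\circ$ and to the columns of $Z\Pi$. This gives

$$
\sum_k|w_kZ\xi^\circ|^2=2\eta\theta^{2D}+O(\theta^{4D}),\qquad w_kZ\Pi=O(\theta^{2D}).
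$$

The number of terms is bounded. So for each small $\theta>0$ there is a $k$ for which $|w_kZ\xi^\circ|$ is at least a fixed positive multiple of $\theta^D$. Put $w=w_k/(w_kZ\xi^\circ)$. Then

$$\|w\|=O(\theta^{-D}),\qquad wZ\xi^\circ=1,\qquad wZ\Pi=O(\theta^D).$$

Expanding $\Pi$ shows that the row $\hat w=w-wZR\Lambda$ satisfies

$$
\|\hat w\|=O(\theta^{-D}),\qquad\hat wZ=t+O(\theta^D). \tag{13}
$$

Enlarge each fixed space by the two rows of $\Lambda$. Then $\hat w$ lies in one of finitely many fixed spaces of dimension at most $r$. One of them occurs along a sequence $\theta_\nu\downarrow0$. Choose $V\in\mathbb C^{r\times N}$ with orthonormal rows whose span contains that space.

*Passing to Laurent series.* Let $M(\theta)=VZ(\theta)$. For $\theta>0$, the function

$$
p\mapsto\|pM-t\|^2+\theta^{4D}\|p\|^2
$$

is minimized at $p(\theta)=tM^*(MM^*+\theta^{4D}I)^{-1}$. The entries of $p(\theta)$ are quotients of convergent power series in the real variable $\theta$, so they are convergent Laurent series.

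By (13), the minimum value is $O(\theta_\nu^{2D})$ along the sequence. Hence $p=O(\theta^{-D})$ and $pM-t=O(\theta^D)$ along the sequence. For convergent Laurent series, such estimates bound the leading exponents. Therefore $p$ has poles of order at most $D$ and $pVZ=t+O(\theta^D)$. This contradicts Lemma 3.4, and so $\operatorname{sxdeg}(\mathcal E)\ge r$. $\square$

## REFERENCES

[1] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM J. Appl. Algebra Geom.*, 3 (2019), 128–151.

[2] A. Ben-Tal and D. den Hertog, Hidden conic quadratic representation of some nonconvex quadratic optimization problems, *Math. Program.*, 143 (2014), 1–29.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] E. G. Boman, D. Chen, O. Parekh and S. Toledo, On factor width and symmetric H-matrices, *Linear Algebra Appl.*, 405 (2005), 239–248.

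[5] M. R. Celis, J. E. Dennis and R. A. Tapia, A trust region strategy for nonlinear equality constrained optimization, in *Numerical Optimization 1984*, SIAM, 1985, 71–82.

[6] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Math. Program.*, 175 (2019), 109–118.

[7] H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension 3×2, *Comm. Math. Phys.*, 386 (2021), 1319–1335.

[8] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.*, 38 (2013), 248–264.

[9] R. Jiang, D. Li and B. Wu, SOCP reformulation for the generalized trust region subproblem via a canonical form of two symmetric matrices, *Math. Program.*, 169 (2018), 531–563.

[10] M. Locatelli, Exactness conditions for an SDP relaxation of the extended trust region problem, *Optim. Lett.*, 10 (2016), 1141–1151.

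[11] M. S. Paterson and L. J. Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, *SIAM J. Comput.*, 2 (1973), 60–66.

[12] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, *SIAM J. Optim.*, 30 (2020), 1033–1047.

[13] C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.*, 2 (2018), 26–44.

[14] C. Scheiderer, Second-order cone representation for convex sets in the plane, *SIAM J. Appl. Algebra Geom.*, 5 (2021), 114–139. Numbering as in arXiv:2004.04196.

[15] C. Scheiderer, Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121.

[16] P. D. Seymour and R. Thomas, Graph searching and a min-max theorem for tree-width, *J. Combin. Theory Ser. B*, 58 (1993), 22–33.

[17] A. L. Wang and R. Jiang, New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs, arXiv:2101.12141.

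[18] A. L. Wang and F. Kılınç-Karzan, On the tightness of SDP relaxations of QCQPs, *Math. Program.*, 193 (2022), 33–73.

[19] J. Zhou, C. Lu, Y. Tian and X. Tang, A SOCP relaxation based branch-and-bound method for generalized trust-region subproblem, *J. Ind. Manag. Optim.*, 17 (2021), 151–168.
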